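# ONE INNER SAMPLE PER SCENARIO: SHARP ERROR EXPONENTS FOR ROUNDED VALUE-AT-RISK UNDER A KNOWN VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Value-at-Risk (VaR) is required only up to a precision tolerance $\Delta$, a finite but model-dependent inner sample size is known to give exponentially small error. This paper asks whether one inner sample per scenario is enough, and which exponent is then possible. We assume that scenarios can be stratified, that the conditional variance has a known bound $\sigma^2$, and that the loss is square integrable with a density that is continuous and positive at VaR. The loss need not be a continuous function of the scenario.

For $\Delta\le\sigma$, we determine the best exponent, in the worst case over the inner noise, among consistent procedures that sample scenarios non-adaptively in proportion to their probability. A single estimator with one inner sample per scenario attains it for every such loss. If the density is also locally Lipschitz, three rounds of sampling raise the exponent to $\delta^2/(2\sigma^2)-o(\Delta^2)$ as $\Delta\to0$, where $\delta$ is the distance from VaR to an incorrect rounding. The leading term is the exponent for estimating one normal mean, and no sequential procedure can guarantee more. A procedure that is consistent for every model can asymptotically guarantee at most a quarter of it. All exponents are limits for a fixed model as the budget grows.

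## 1 INTRODUCTION

The loss of a portfolio in a risk scenario $X$ is commonly a conditional expectation $L(X)=\mathbb E[Y|X]$ that must itself be simulated. Standard nested simulation draws $n$ scenarios and $m$ inner samples of $Y$ in each. With budget $\Gamma=mn$, its mean squared error (MSE) is of order $\Gamma^{-2/3}$ (Gordy and Juneja 2010).

Kuang, Liu, and Zhu (2024) observed that VaR is needed only to some tolerance $\Delta$. They rounded the standard estimator to a lattice and proved that a modified MSE decays exponentially once $m$ exceeds a threshold $m_0$. This threshold is unknown, and in their normal example it is at least of order $1/\Delta$. Their estimator never uses the locations of the scenarios. It is therefore natural to ask: *if the locations are used, is $m=1$ enough, and how large can the exponent be?*

One line of research improves nested simulation by allocating inner samples adaptively (Broadie et al. 2011). For root MSE $\varepsilon$, adaptive multilevel methods cost $O(\varepsilon^{-2}|\log\varepsilon|^2)$ for loss probabilities (Giles and Haji-Ali 2019) and $O(\varepsilon^{-2}|\log\varepsilon|^{5/2})$ for VaR (Crépey et al. 2026). Taking medians of independent runs turns these bounds into exponents of order $\varepsilon^2$ divided by a power of $|\log\varepsilon|$. Related problems in which scenarios are unstructured labels are studied by Wang et al. (2022), Gong and Sellke (2023), and Nguyen (2027).

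A second line shares information between scenarios through regression (Broadie et al. 2015, Hong et al. 2017, Risk and Ludkovski 2018, Liu et al. 2023). Its rates depend on the structure of $L$. For bounded $Y$, local averaging satisfies exponential error bounds without smoothness (Devroye et al. 1994), but those bounds do not identify optimal exponents.

In this paper we show that $m=1$ is enough under a known variance bound and the conditions on the law of $L(X)$ stated in Section 3. We obtain three results.

1. For $\Delta\le\sigma$, we find the exact worst-case exponent of consistent procedures that sample scenarios non-adaptively and proportionally. It is asymptotic to $f(v)\delta^3/(6\sigma^2)$, where $f(v)$ is the density of the loss at VaR.
2. For small $\Delta$ and a locally Lipschitz density, three rounds give the exponent $\delta^2/(2\sigma^2)-o(\Delta^2)$. There is no logarithmic loss, and the constant is sharp. The leading term does not involve the dimension, the regularity of $L$, or $f(v)$.
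3. Requiring consistency for every model limits the guaranteed exponent to $(1+o(1))\delta^2/(8\sigma^2)$ as $\Delta\to0$.

Several tools are borrowed. The function $\rho$ below and its extremal two-point laws are due to Nishiyama and Sason (2020), and our Lemma 1 adapts their method of integrating moment bounds over mixtures. Our cell statistic is an empirical likelihood in dual form, as in Agrawal et al. (2021), controlled by the volume argument of Blum and Kalai (1999). Intersecting intervals to obtain an estimate valid at many confidence levels follows Devroye et al. (2016). Exact exponents for a single mean are given by van Parys and Zwart (2026). Scenario screening for VaR appears in Zhu et al. (2025), and our bounds for consistent procedures use the change of measure of Bahadur (1960).

Section 2 defines the estimators, Section 3 states the results, Section 4 treats an example, and Section 5 concludes. Complete proofs are in the appendices.

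## 2 PROBLEM FORMULATION

A simulator builds its risk factors from uniform random numbers, so we take $X$ uniform on $[0,1]^d$ and absorb the transformation into $L$. A *model* is a conditional law of $Y$ given $X$. Let $F$ and $f$ be the distribution function and density of $L(X)$. For a fixed $\alpha\in(0,1)$, its VaR is $v=\inf\{y:F(y)\ge\alpha\}$.

Following Kuang et al. (2024), the *indifference set* $Q$ consists of the one or two points of $\Delta\mathbb Z$ nearest to $v$, and
$$\mathrm{MSE}^\Delta(\hat v)=\mathbb E[\mathrm{dist}^2(\hat v,Q)].$$
Put
$$c_-=\min Q-\Delta/2,\qquad c_+=\max Q+\Delta/2,\qquad \delta=\min\{v-c_-,\,c_+-v\}.$$
Both $v-c_-$ and $c_+-v$ lie in $(0,\Delta]$, and every number in $(c_-,c_+)$ rounds into $Q$.

Given a budget $\Gamma$, a *procedure* selects at most $\Gamma$ scenarios, observes a fresh inner sample at each, and returns a point $\hat v\in\Delta\mathbb Z$. Selections may be randomized, may depend on earlier observations, and may repeat a scenario. Thus every inner sample size is allowed. The *exponent* of a procedure at a model is
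$$\mathcal E=\liminf_{\Gamma\to\infty}\,-\frac1\Gamma\log \mathrm{MSE}^\Delta(\hat v).$$

A procedure is *static* if it selects all scenarios before seeing any inner sample, and the expected number of selections in each Borel set $B$ is at most $\Gamma\,\mathbb P(X\in B)$. Standard nested simulation with any $m$ is static. So are non-adaptive multilevel and regression methods based on i.i.d. or proportionally stratified scenarios.

We describe our two estimators in units in which $\sigma=1$. Define
$$\rho(x)=2u\tanh u,\quad\text{where }x=2\sinh u\ge0,\qquad\qquad \bar\rho(x)=\rho(\min\{x,1\}).$$
Then $\rho(x)=x^2/2+O(x^4)$ near zero.

Divide $[0,1]^d$ into $N=\lfloor\Gamma^{1/(2d)}\rfloor^d$ equal cubes, called *cells*. To *sample a cell* is to draw a fresh uniform scenario in it, followed by one inner sample. From samples $Y_1,\dots,Y_k$ of cell $j$, compute
$$K_j(\mu)=\max_{\lambda_1^2\le4\lambda_2(1-\lambda_2)}\ \frac1k\sum_{i=1}^k\log\Big(1+\lambda_1(Y_i-\mu)+\lambda_2\big((Y_i-\mu)^2-1\big)\Big). \tag{1}$$
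The maximum runs over all nonnegative polynomials of degree at most two that have expectation one under mean $\mu$ and variance one. The statistic $K_j(\mu)$ is continuous and nonnegative, and it measures the evidence against the cell mean being $\mu$.

**The static estimator.** Sample every cell $k=\lfloor\Gamma/N\rfloor$ times. Cell $j$ casts a fractional vote for its mean exceeding $c$:
$$S_j(c)=\min\Big\{1,\ \inf_{\mu<c}\frac{K_j(\mu)}{\bar\rho(c-\mu)}\Big\}.$$
This vote is nonincreasing in $c$. Return the smallest $y\in\Delta\mathbb Z\cap[-\Gamma,\Gamma]$ such that $\sum_jS_j(y+\Delta/2)\le(1-\alpha)N$, or $0$ if there is none.

**The three-round estimator.** For small $\Delta$, let $\eta=\Delta^{1/20}$ and $\kappa=\sqrt{\rho(2\eta)}/(2\eta)$. Write $r_j(\mu)=\sqrt{K_j(\mu)}/\kappa$, and estimate the mean of cell $j$ by
$$\hat\mu_j=\sup\{\mu-r_j(\mu):r_j(\mu)<\eta\},$$
with value $0$ if the set is empty. The budget shares and window half-widths are
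$$(b_1,b_2,b_3)=(\eta,\ \eta,\ 1-2\eta),\qquad (w_1,w_2,w_3)=(\eta^8,\ \eta^{11},\ (1-\eta)\eta^{11}).$$
Let $A_0$ contain all cells. Round $i=1,2,3$ proceeds as follows.

1. Sample each cell of $A_{i-1}$ exactly $k_i=\lfloor b_i\Gamma/|A_{i-1}|\rfloor$ times. Set $z_j=\hat\mu_j$, using only these new samples.
2. Set $z_j=-\infty$ for cells previously dropped as low, and $z_j=+\infty$ for cells previously dropped as high.
3. Sort all $N$ values. Cells of rank at most $(\alpha-w_i)N$ are dropped as low, and cells of rank above $(\alpha+w_i)N$ are dropped as high. The others form $A_i$.

Let $\tilde v$ be the average of the last-round values $z_j$ over $A_3$. Truncate $\tilde v$ to $[-\Gamma,\Gamma]$ and return a nearest lattice point.

## 3 THEORETICAL RESULTS

**Assumption 1** $\mathrm{Var}(Y|X)\le\sigma^2$ almost surely, where $\sigma>0$ is known. Moreover $\mathbb E[L(X)^2]<\infty$, and $L(X)$ has a density $f$ that is continuous and positive at $v$.

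**Assumption 2** The density $f$ is Lipschitz in a neighborhood of $v$.

Assumption 1 adds square integrability and knowledge of $\sigma$ to the first assumption of Kuang et al. (2024). Neither assumption requires any continuity of $x\mapsto L(x)$, and the inner noise may be heavy-tailed. We call a procedure *consistent* if $\mathbb P(\hat v\in Q)\to1$ for every model satisfying Assumption 1.

Define $J=\min\{J_-,J_+\}$, where
$$J_-=\int_{c_-}^{v}\rho\Big(\frac{y-c_-}{\sigma}\Big)f(y)\,dy,\qquad J_+=\int_v^{c_+}\rho\Big(\frac{c_+-y}{\sigma}\Big)f(y)\,dy .$$
Under Assumption 1, $J>0$, and $J\sim f(v)\delta^3/(6\sigma^2)$ as $\Delta\to0$.

**Theorem 1** Suppose that Assumption 1 holds and $\Delta\le\sigma$.

(a) The static estimator has $\mathcal E\ge J$. In particular, it is consistent.

(b) For every $\varepsilon>0$, there is a model with the same function $L$ and with $\mathrm{Var}(Y|X)=\sigma^2$ at which every consistent static procedure has $\mathcal E\le J+\varepsilon$.

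So, among consistent static procedures, replicating scenarios never improves the worst-case exponent. One estimator is optimal for all loss functions simultaneously, and no threshold $m_0$ has to be estimated. The next result shows that adaptivity gains a full power of $\delta$.

**Theorem 2** Suppose that Assumptions 1 and 2 hold.

(a) There are $C,\Delta_0>0$, depending only on $\alpha$, $\sigma$ and $F$, such that for $\Delta\le\Delta_0$ and $0<x\le\Delta$,
$$\liminf_{\Gamma\to\infty}-\frac1\Gamma\log\mathbb P(|\tilde v-v|\ge x)\ \ge\ \frac{(x-C\Delta^{21/20})_+^2}{2\sigma^2}. \tag{2}$$
Consequently, the three-round estimator has
$$\mathcal E\ge\frac{(\delta-C\Delta^{21/20})_+^2}{2\sigma^2}.$$

(b) Consider the model $Y=L(X)+\sigma Z$, with $Z$ an independent standard normal variable, and its translate by $2\delta$ toward the nearer of $c_-$ and $c_+$. These two models have the same $\delta$. Every procedure has $\mathcal E\le\delta^2/(2\sigma^2)$ at one of them at least.

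The value $\delta^2/(2\sigma^2)$ is also the exponent, under normal noise, of an oracle that is handed a scenario with loss exactly $v$ and spends the whole budget there. To leading order, finding such scenarios therefore costs nothing.

The bound on $\mathcal E$ is vacuous when $v$ is within $C\Delta^{21/20}$ of $c_-$ or $c_+$, which happens for a vanishing fraction of lattice positions. Taking $x=\Delta/2$ in (2) gives a guarantee at every position for the unrounded estimate. Insisting on correct rounding for every model has a definite price.

**Theorem 3** Fix a law $F$ as in Assumption 1. For all small $\Delta$ and every consistent procedure, static or not, there is a model with $L(X)\sim F$ and $N(0,\sigma^2)$ noise at which
$$\mathcal E\le(1+o(1))\frac{\delta^2}{8\sigma^2}.$$
The term $o(1)$ tends to zero with $\Delta$ and does not depend on the procedure.

In all three theorems, $\Gamma\to\infty$ with the model and $\Delta$ fixed. The budget needed before the exponent takes effect depends on how well cell averages approximate $L$. It can be very large in high dimension, and we claim no uniformity over models.

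**Proof Sketch**

Let $\mu_j$ be the true mean of cell $j$. The total evidence $k\sum_jK_j(\mu_j)$ against the truth exceeds $\Gamma x$ with probability at most $e^{-\Gamma x+o(\Gamma)}$. It remains to show that an error requires much evidence against the truth.

For the static estimator, a cell below $c_+$ must supply evidence $\bar\rho(c_+-\mu_j)$ per unit of false vote. The cheapest way to obtain enough false votes uses the cells with means between $v$ and $c_+$, and this costs $J_+$.

For the three-round estimator, the final window is much wider than $\Delta$ and much narrower than $\sqrt\Delta$. The first property makes the window cheap to locate. The second makes its average loss equal to $v+o(\Delta)$. Almost the whole budget is thus spent on estimating one average.

## 4 A SIMPLE EXAMPLE

Consider the normal example of Kuang et al. (2024), with $L(X)\sim N(0,1)$, independent $N(0,1)$ noise, and $\alpha>1/2$. An average of $m$ inner samples has distribution function $F_m(c)=\Phi(c/\sqrt{1+1/m})$.

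Their estimator can converge only if $v\sqrt{1+1/m}\le c_+\le v+\Delta$, which forces $1/m=O(\Delta)$. In that case $0\le F_m(c_+)-\alpha=O(\Delta)$. By Cramér's theorem for binomial counts, its exponent per scenario is $O(\Delta^2)$. Its exponent per unit of budget is therefore $O(\Delta^3)$, even for the best $m$. When $\delta$ is comparable to $\Delta$, Theorem 2 improves on this by a factor of order at least $1/\Delta$.

For $\alpha=0.95$ and $\Delta=0.05$, the formulas give $\delta\approx0.0199$, $J\approx1.4\times10^{-7}$ and $\delta^2/2\approx2.0\times10^{-4}$. The fixed choice $m=56$ has exponent about $4.7\times10^{-7}$. This exceeds $J$, which does not contradict Theorem 1 because a fixed $m$ does not give a consistent procedure. These figures are analytical values. The tuning of the three-round estimator was chosen to keep the proof short, and it requires a far smaller $\Delta$ than $0.05$.

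## 5 CONCLUSIONS

Under Assumption 1 and for $\Delta\le\sigma$, one inner sample per scenario gives exponential convergence of rounded VaR, with the best worst-case exponent available to consistent static procedures. With a locally Lipschitz density and a small tolerance, three rounds attain the exponent of a single normal mean up to $o(\Delta^2)$. We have not determined the optimal exponents of consistent sequential procedures, for which Theorem 3 is only an upper bound.

## A PRELIMINARY LEMMAS

Throughout the appendices, $\sigma=1$. The function $\rho$ is increasing, and for $x=2\sinh u$,
$$\frac{\rho(x)}x=\frac u{\cosh u},\qquad \frac{\rho(x)}{x^2}=\frac{u}{\sinh 2u}.$$
The first ratio increases for $u\le1$, hence for $x\le2$. The second decreases from $1/2$. It follows that
$$\rho(x+y)\ge\rho(x)+\rho(y)\quad(0\le x,y\le1),\qquad \rho(x)\ge\kappa^2\min\{x,2\eta\}^2\quad(x\ge0), \tag{3}$$
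and that $2\kappa^2=1-O(\eta^2)$.

**Lemma 1** For every sample and all $\mu,\mu'$, we have $\sqrt{K_j(\mu)}+\sqrt{K_j(\mu')}\ge\sqrt{\rho(|\mu-\mu'|)}$.

*Proof.* By translation and symmetry, take $\mu=0$ and $\mu'=D=2\sinh u>0$. Fix $s\in(0,1)$ and let $T\sim\mathrm{Beta}(1-s,s)$. For $a,b>0$ put $H_t(a,b)=ab/(ta+(1-t)b)$. The substitution $t\mapsto ta/(ta+(1-t)b)$ in the beta integral gives
$$\mathbb E\,H_T(a,b)=a^sb^{1-s}. \tag{4}$$
By the Cauchy–Schwarz inequality, for every real $\xi$,
$$H_t(a,b)\le(1-t)\,a\,(1+t\xi)^2+t\,b\,(1-(1-t)\xi)^2. \tag{5}$$

Take $\xi_t(y)=D(y-(1-t)D)/(1+t(1-t)D^2)$, and define the nonnegative quadratics
$$R_0(y)=\mathbb E\big[(1-T)(1+T\xi_T(y))^2\big],\qquad R_1(y)=\mathbb E\big[T(1-(1-T)\xi_T(y))^2\big].$$
By (4) and (5), $a^sb^{1-s}\le aR_0(y)+bR_1(y)$ for all $a,b>0$. Hence both quadratics are strictly positive. Choosing $a=s/R_0(y)$ and $b=(1-s)/R_1(y)$ gives
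$$R_0(y)^sR_1(y)^{1-s}\ge s^s(1-s)^{1-s}. \tag{6}$$

Let $\ell_0$ be the expectation of $R_0$ under mean $0$ and variance $1$. Let $\ell_1$ be that of $R_1$ under mean $D$ and variance $1$. Expanding the squares yields
$$\ell_0+\ell_1=\mathbb E\,\frac1{1+T(1-T)D^2}.$$
With $p=e^u/(2\cosh u)$, the integrand equals $H_T(p,1-p)+H_T(1-p,p)$. Thus (4) gives $\ell_0+\ell_1=\cosh((1-2s)u)/\cosh u$.

The polynomials $R_0/\ell_0$ and $R_1/\ell_1$ are admissible in (1) at $0$ and $D$, respectively. By (6) and the weighted arithmetic–geometric mean inequality,
$$(R_0/\ell_0)^s(R_1/\ell_1)^{1-s}\ge\frac1{\ell_0+\ell_1}.$$
Take logarithms, average over the sample, and use the concavity of $\tanh$ on $[0,u]$:
$$sK_j(0)+(1-s)K_j(D)\ge\int_{|1-2s|u}^u\tanh t\,dt\ge\frac{\tanh u}{u}\int_{|1-2s|u}^ut\,dt=s(1-s)\rho(D).$$
Divide by $s(1-s)$. The infimum over $s$ of the resulting left side is $\big(\sqrt{K_j(0)}+\sqrt{K_j(D)}\big)^2$. □

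Let $\mu_j$ and $V_j$ be the mean and variance of $L(X)$ given cell $j$, and let $\bar V=N^{-1}\sum_jV_j$. Cell averaging is a contraction on $L^2$ and converges uniformly on continuous functions, which are dense. Therefore $\bar V\to0$. In particular, the empirical law of $\mu_1,\dots,\mu_N$ converges weakly to $F$.

**Lemma 2** Let $A$ be a set of cells determined by earlier data, and sample each of them $k$ more times, where $k$ is deterministic and $kN=O(\Gamma)$. Then, uniformly in $x\ge0$,
$$\mathbb P\Big(k\sum_{j\in A}K_j(\mu_j)\ge\Gamma x\Big)\le e^{-\Gamma x+o(\Gamma)}.$$

*Proof.* Let $q_\lambda$ be the polynomial in (1) at $\mu=\mu_j$. A sample from cell $j$ has mean $\mu_j$ and variance at most $1+V_j$. Since $0\le\lambda_2\le1$, we have $\mathbb E\,q_\lambda(Y)\le e^{V_j}$.

Let $\lambda^*$ attain the maximum in (1). As $\lambda$ ranges over the feasible ellipse, the points $(k\lambda^*+\lambda)/(k+1)$ fill a fraction $(k+1)^{-2}$ of its area. At each such point the polynomial is at least $\frac k{k+1}q_{\lambda^*}$. Hence the average of $\prod_iq_\lambda(Y_i)$ over the ellipse is at least $e^{-1}(k+1)^{-2}e^{kK_j(\mu_j)}$. Taking expectations,
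$$\mathbb E\,e^{kK_j(\mu_j)}\le e(k+1)^2e^{kV_j}.$$
The cells are sampled independently given $A$, and the product of these bounds is at most $(e(k+1)^2)^Ne^{kN\bar V}=e^{o(\Gamma)}$. Markov's inequality completes the proof. □

**Lemma 3** Let $P$ and $P'$ be models that satisfy Assumption 1 and have disjoint indifference sets. Write $P_x$ and $P'_x$ for their conditional laws. For a consistent procedure with selections $X_i$, put $D_\Gamma=\mathbb E'\sum_i\mathrm{KL}(P'_{X_i}\|P_{X_i})$. Then the exponent at $P$ is at most $\liminf D_\Gamma/\Gamma$.

*Proof.* By the chain rule, $D_\Gamma$ is the relative entropy between the laws of the entire run. Let $G$ be the event that the output lies in the indifference set of $P'$. Data processing gives $D_\Gamma\ge P'(G)\log(1/P(G))-\log2$. The claim follows because $P'(G)\to1$ and the modified MSE at $P$ is at least $\Delta^2P(G)$. □

## B PROOF OF THEOREM 1

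**Part (a).** We first show that, for all $\mu$ and $c$,
$$K_j(\mu)\ge\bar\rho((c-\mu)_+)\,S_j(c),\qquad K_j(\mu)\ge\bar\rho((\mu-c)_+)\,(1-S_j(c)). \tag{7}$$
The first inequality follows from the definition of $S_j$. For the second, it suffices to consider $\mu>c$. Take any $\mu'<c$, and put $a=\bar\rho(\mu-c)$ and $b=\bar\rho(c-\mu')$. By (3), Lemma 1 and the Cauchy–Schwarz inequality,
$$a+b\le\rho(\mu-\mu')\le\Big(\sqrt{K_j(\mu)}+\sqrt{K_j(\mu')}\Big)^2\le(a+b)\Big(\frac{K_j(\mu)}a+\frac{K_j(\mu')}b\Big).$$
Taking the infimum over $\mu'$ gives $S_j(c)\ge1-K_j(\mu)/a$, as required.

For large $\Gamma$, the output lies in $Q$ unless
$$\sum_jS_j(c_+)>(1-\alpha)N\qquad\text{or}\qquad\sum_j(1-S_j(c_-))\ge\alpha N.$$
Suppose the first event occurs. Let $\gamma(\mu)=\bar\rho((c_+-\mu)_+)$ and $\theta=\gamma(v)$. By (7) and $0\le S_j\le1$,
$$\frac1N\sum_jK_j(\mu_j)\ge\frac1N\sum_j\gamma(\mu_j)S_j(c_+)\ge\theta(1-\alpha)-\frac1N\sum_j(\theta-\gamma(\mu_j))_+ .$$
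The right side is deterministic. By weak convergence, it tends to
$$\theta(1-\alpha)-\mathbb E[\theta-\gamma(L);\,L>v]=\mathbb E[\gamma(L);\,L>v]=J_+,$$
where the last equality uses $c_+-v\le\Delta\le1$. Lemma 2 therefore bounds the probability of the first event by $e^{-\Gamma J_++o(\Gamma)}$.

For the second event, take $\gamma(\mu)=\bar\rho((\mu-c_-)_+)$ and $\theta=\gamma(v)$, and use the second inequality in (7). The corresponding limit is $\theta\alpha-\mathbb E[\theta-\gamma(L);L<v]=J_-$. Since $\mathrm{dist}^2(\hat v,Q)=O(\Gamma^2)$ on every outcome, we obtain $\mathcal E\ge J$.

**Part (b).** Suppose $J=J_+$, the other case being symmetric. For $0<\zeta<\Delta$, let $B=\{x:v-\zeta<L(x)\le c_++\zeta\}$. Set $L'=L$ outside $B$, and on $B$ set
$$L'=c_++\zeta\,\frac{F(L)-F(v-\zeta)}{\mathbb P(X\in B)}.$$
Given $X\in B$, the variable $L'(X)$ is uniform on $(c_+,c_++\zeta)$. Since $F(v-\zeta)<\alpha<F(c_++\zeta)$, the VaR of $L'$ lies inside this interval, where its density is a positive constant. Its indifference set is $\{c_++\Delta/2\}$, which is disjoint from $Q$.

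For each $x$, write $|L'(x)-L(x)|=2\sinh u$. Let $P_x$ and $P'_x$ be the laws on the two points
$$\tfrac12\big(L(x)+L'(x)\big)\pm\cosh u$$
with means $L(x)$ and $L'(x)$, respectively. Their weights are $(1\pm\tanh u)/2$, in opposite orders. Both have variance one, and
$$\mathrm{KL}(P'_x\|P_x)=2u\tanh u=\rho(|L'(x)-L(x)|).$$
Both models satisfy Assumption 1. For a static procedure, $D_\Gamma\le\Gamma\,\mathbb E\,\rho(|L'-L|)$. By bounded convergence, this expectation tends to $J_+$ as $\zeta\to0$. Choosing $\zeta$ small and applying Lemma 3 proves the claim. □

## C PROOF OF THEOREM 2

**Part (a).** Implied constants depend only on $\alpha$ and $F$. We fix a sufficiently small $\Delta=\eta^{20}$ and then take $\Gamma$ large.

Let $g=1/f(v)$. Assumption 2 gives $F^{-1}(\alpha+t)=v+gt+O(t^2)$ near $t=0$. The quantile functions of the cell means converge to $F^{-1}$ uniformly near $\alpha$. Thus the sorted cell means satisfy
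$$\mu_{(l)}=v+g\,(l/N-\alpha)+O\big((l/N-\alpha)^2+\eta^{22}\big)\qquad\text{for }|l/N-\alpha|\le2\eta^8. \tag{8}$$

*Step 1: errors in the cell estimates.* By Lemma 1 and (3),
$$r_j(\mu)+r_j(\mu')\ge\min\{|\mu-\mu'|,2\eta\}.$$
Hence any two of the intervals $[\mu-r_j(\mu),\mu+r_j(\mu)]$ with $r_j(\mu)<\eta$ intersect. The supremum $\hat\mu_j$ of their left endpoints lies in all of them. Whether or not $r_j(\mu_j)<\eta$, it follows that
$$e_j:=\min\{|\hat\mu_j-\mu_j|,\eta\}\le\sqrt{K_j(\mu_j)}/\kappa .$$

Fix $y\in(0,\Delta]$. Let $G$ be the event that $k_i\sum_{j\in A_{i-1}}K_j(\mu_j)\le\Gamma y^2/2$ in each of the three rounds. The sizes $|A_i|=2w_iN+O(1)$, $i\ge1$, are deterministic, so Lemma 2 gives
$$\mathbb P(G^c)\le e^{-\Gamma y^2/2+o(\Gamma)}. \tag{9}$$

We work on $G$ from now on. In round $i$, the average of $e_j^2$ over $A_{i-1}$ is at most $(1+O(\eta^2))y^2/b_i$. In rounds 1, 2 and 3, respectively, this gives
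$$\sum_{A_0}e_j^2=O(\eta^{39})N,\qquad\sum_{A_1}e_j^2=O(\eta^{47})N,\qquad\sum_{A_2}e_j\le(1+O(\eta))\,y\,|A_2|, \tag{10}$$
the last by the Cauchy–Schwarz inequality.

Call a cell *bad* if $e_j>\eta^9$ in round 1 or $e_j>\eta^{13}$ in round 2, and *good* otherwise. By (10), the number of bad cells is $\beta=O(\eta^{21})N$.

*Step 2: screening.* Put $h=g(1-\eta/2)\eta^{11}$. We claim that a good cell dropped as low in round 1 or 2 has $\mu_j<v-h$, and that a good cell dropped as high in these rounds has $\mu_j>v+h$. Write $n_i=\lfloor(\alpha-w_i)N\rfloor$.

Among the $n_1+\beta$ cells with the smallest means, at least $n_1$ are good. In round 1, therefore, $z_{(n_1)}\le\mu_{(n_1+\beta)}+\eta^9$. By (8), a good cell dropped as low in that round has
$$\mu_j\le\mu_{(n_1+\beta)}+2\eta^9=v-g\eta^8+O(\eta^9)<v-h.$$
The high side is symmetric.

Among the $n_2+\beta$ cells with the smallest means, at least $n_2$ are good. Their means are below $v$ by (8), so none of these good cells was dropped as high in round 1. In round 2, each has either $z_j=-\infty$ or $z_j\le\mu_j+\eta^{13}$. Hence $z_{(n_2)}\le\mu_{(n_2+\beta)}+\eta^{13}$, and a good cell newly dropped as low has
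$$\mu_j\le\mu_{(n_2+\beta)}+2\eta^{13}=v-g\eta^{11}+O(\eta^{13})<v-h.$$
The high side is again symmetric, and the claim follows.

*Step 3: the final average.* Let $z$ be the vector formed in round 3, and let $\pi$ be the projection onto $[v-h,v+h]$. The difference $|\pi z_j-\pi\mu_j|$ is zero for good cells outside $A_2$, by Step 2. It is at most $2h$ for bad cells. It is at most the round-3 value of $e_j$ for cells in $A_2$, because $2h\le\eta$.

Sorting commutes with $\pi$ and does not increase $\ell^1$ distance. Using (10) and $y\le\eta^{20}$, we get
$$\sum_{l=1}^N|\pi z_{(l)}-\pi\mu_{(l)}|\le2h\beta+\sum_{A_2}e_j\le|A_3|\,\big(y+O(\eta^{21})\big)=O(\eta^{31})N. \tag{11}$$

We next check that $\pi$ leaves the retained values unchanged. Suppose that a value retained in $A_3$ exceeds $v+h$. Then $\pi z_{(l)}=v+h$ for all ranks with
$$\alpha+w_3<l/N\le\alpha+w_3+\eta^{12}/4.$$
At these ranks, (8) gives $\pi\mu_{(l)}\le v+h-g\eta^{12}/5$. They contribute at least $g\eta^{24}N/25$ to (11), which is impossible for small $\eta$. In the same way, no retained value is below $v-h$.

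By (8), the numbers $\mu_{(l)}$ at the retained ranks also lie in $[v-h,v+h]$. Their average is $v+O(\eta^{22})$, because the window is symmetric about $\alpha$. Restricting (11) to the retained ranks gives
$$|\tilde v-v|\le y+C_1\eta^{21}\qquad\text{on }G,$$
for a constant $C_1>0$.

Set $C=2C_1$. If $x>C\eta^{21}$, take $y=x-C\eta^{21}$, and (2) follows from (9). Otherwise (2) is trivial. Finally, for large $\Gamma$ the output lies in $Q$ whenever $|\tilde v-v|<\delta$, and its squared distance from $Q$ is always $O(\Gamma^2)$. This gives the bound on $\mathcal E$.

**Part (b).** The translation moves $v$ to its mirror image in the nearer of $c_-$ and $c_+$. The lattice is symmetric about that point, so the two models have equal $\delta$ and disjoint indifference sets.

However the scenarios are selected, the residuals $Y_i-L(X_i)$ are i.i.d. normal with unit variance. Their means under the two models differ by $2\delta$. A procedure thus defines a randomized test between two normal means based on at most $\Gamma$ observations. By the Neyman–Pearson lemma, its two error probabilities sum to at least $2\Phi(-\delta\sqrt\Gamma)$. For one of the two models, $\mathrm{MSE}^\Delta\ge\Delta^2\Phi(-\delta\sqrt\Gamma)$ for infinitely many $\Gamma$. At that model, $\mathcal E\le\delta^2/2$. □

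## D PROOF OF THEOREM 3

Suppose $\delta=c_+-v$, the other case being symmetric. Take $\Delta$ small, so that $\zeta:=\delta^2<\delta/2$. Put
$$a=F(v-\zeta),\qquad b=F(c_++\delta/2),\qquad B=\{x:a<x_1\le b\},$$
and note that $a<\alpha<b$.

For $0\le t<b-a$, let $T_t$ rotate the interval $(a,b]$ cyclically by $t$ and fix the rest of $(0,1)$. Define $L_t(x)=F^{-1}(T_tx_1)$, with value $0$ when $x_1\in\{0,1\}$. Every $L_t(X)$ has law $F$, and all these functions agree outside $B$. Let $L'$ agree with them outside $B$, and on $B$ set
$$L'(x)=c_++\zeta\,\frac{x_1-a}{b-a}.$$
Give every model standard normal noise. As in Appendix B, the model with loss $L'$ satisfies Assumption 1 and has indifference set $\{c_++\Delta/2\}$.

The relative entropy in Lemma 3, between the models with losses $L'$ and $L_t$, satisfies
$$D_\Gamma(t)\le\tfrac12\,\mathbb E'\sum_i\big(|c_+-L_t(X_i)|+\zeta\big)^2\,\mathbb 1\{X_i\in B\}.$$
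The law of the selections under $\mathbb E'$ does not depend on $t$. For fixed $x\in B$ and uniformly distributed $t$, the variable $L_t(x)$ has law $F$ conditioned on $(v-\zeta,\,c_++\delta/2]$. So the average of $D_\Gamma(t)/\Gamma$ over $t$ is at most
$$M=\tfrac12\,\mathbb E\big[(|c_+-L|+\zeta)^2\,\big|\,v-\zeta<L\le c_++\delta/2\big].$$

By Fatou's lemma, some $t$ has $\liminf_\Gamma D_\Gamma(t)/\Gamma\le M$. Lemma 3 gives $\mathcal E\le M$ at that model. Since $f$ is continuous and positive at $v$, as $\Delta\to0$,
$$M=(1+o(1))\,\frac12\cdot\frac{2}{3\delta}\int_{-\delta}^{\delta/2}y^2\,dy=(1+o(1))\,\frac{\delta^2}8 .\qquad□$$

## REFERENCES

Agrawal, S., W. M. Koolen, and S. Juneja. 2021. "Optimal Best-Arm Identification Methods for Tail-Risk Measures". arXiv:2008.07606.

Bahadur, R. R. 1960. "On the Asymptotic Efficiency of Tests and Estimates". *Sankhyā* 22:229–252.

Blum, A. and A. Kalai. 1999. "Universal Portfolios With and Without Transaction Costs". *Machine Learning* 35:193–205.

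Broadie, M., Y. Du, and C. C. Moallemi. 2011. "Efficient Risk Estimation via Nested Sequential Simulation". *Management Science* 57(6):1172–1194.

Broadie, M., Y. Du, and C. C. Moallemi. 2015. "Risk Estimation via Regression". *Operations Research* 63(5):1077–1097.

Crépey, S., N. Frikha, A. Louzi, and J. Spence. 2026. "Adaptive Multilevel Stochastic Approximation of the Value-at-Risk". arXiv:2408.06531.

Devroye, L., L. Györfi, A. Krzyżak, and G. Lugosi. 1994. "On the Strong Universal Consistency of Nearest Neighbor Regression Function Estimates". *The Annals of Statistics* 22(3):1371–1385.

Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira. 2016. "Sub-Gaussian Mean Estimators". *The Annals of Statistics* 44(6):2695–2725.

Giles, M. B. and A.-L. Haji-Ali. 2019. "Multilevel Nested Simulation for Efficient Risk Estimation". *SIAM/ASA Journal on Uncertainty Quantification* 7(2):497–525.

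Gong, X.-Y. and M. Sellke. 2023. "Asymptotically Optimal Pure Exploration for Infinite-Armed Bandits". arXiv:2306.01995.

Gordy, M. B. and S. Juneja. 2010. "Nested Simulation in Portfolio Risk Measurement". *Management Science* 56(10):1833–1848.

Hong, L. J., S. Juneja, and G. Liu. 2017. "Kernel Smoothing for Nested Estimation with Application to Portfolio Risk Measurement". *Operations Research* 65(3):657–673.

Kuang, X., G. Liu, and Q. Zhu. 2024. "Nested Simulation for Value-at-Risk with Precision Tolerance". In *Proceedings of the 2024 Winter Simulation Conference*.

Liu, R., L. Ding, W. Wang, and L. Zou. 2023. "Improved Convergence Rate of Nested Simulation with LSE on Sieve". arXiv:2310.11756.

Nguyen, S. P. 2027. "Where Curvature Matters in Adaptive Estimation of Nested Expectations". arXiv:2612.50848.

Nishiyama, T. and I. Sason. 2020. "On Relations Between the Relative Entropy and χ²-Divergence, Generalizations and Applications". *Entropy* 22(5):563.

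Risk, J. and M. Ludkovski. 2018. "Sequential Design and Spatial Modeling for Portfolio Tail Risk Measurement". arXiv:1710.05204.

van Parys, B. P. G. and B. Zwart. 2026. "Optimal Estimators for Heavy-Tailed Mean Estimation via Convex Analysis". arXiv:2606.27899.

Wang, Y., T. Z. Baharav, Y. Han, J. Jiao, and D. Tse. 2022. "Beyond the Best: Estimating Distribution Functionals in Infinite-Armed Bandits". arXiv:2211.01743.

Zhu, Q., G. Liu, and X. Kuang. 2025. "Constructing Confidence Intervals for Value-at-Risk via Nested Simulation". In *Proceedings of the 2025 Winter Simulation Conference*.
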